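# The Dimension Gap Limits Robust Convolutional Networks to Color Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Image classifiers become easier to attack as resolution grows, even when the new pixels add no detail. We determine how much robustness can survive in convolutional networks with global pooling. Let the images have ambient dimension $D$ and native, or intrinsic, dimension $d$, and let the receptive field have side $R$. We prove that the largest root-mean-square radius at which any such network separates two images is half the Wasserstein distance between their color histograms, up to $O(R^{1/2}(d/D)^{1/4})$. For gray images with equal histograms, the $\ell_\infty$ radius is $O(R(d/D)^{1/2})$. Both rates are sharp, and the root-mean-square limit holds for arbitrary scenes. The proofs perturb the two images until they have exactly the same multiset of patches. The results therefore hold for every width, activation and training method, including adversarial training.

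## 1 Introduction

Accurate neural networks can be fooled by perturbations that people cannot see (Szegedy et al., 2014). Haldar, Xing and Song (2024) attribute these *unnatural*, or *off-manifold*, attacks to the gap between the ambient and intrinsic dimensions of the data. Their main practical prediction is that surplus resolution makes a model more vulnerable. They support it by training ResNet-18 on images whose resolution varies while the estimated intrinsic dimension barely changes.

Their theorem concerns a different setting: two-layer fully connected networks, clean training, and nearly orthogonal clusters with random off-manifold shifts. The resolution effect also cannot follow from the data alone, since a classifier can undo upsampling before it does anything else (Shafahi et al., 2019). Goradel et al. (2026) confirm the effect across architectures and defenses, and leave open whether it comes from geometry, data or architecture.

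We show that the dimension gap and the standard convolutional architecture together force it.

**Theorem 1.1 (Informal version of Theorem 4.1 and Corollaries 4.2 and 4.3).** *Consider convolutional networks with global pooling whose receptive field is a vanishing fraction of the image. As the dimension gap grows, whatever such a network classifies robustly can be classified equally robustly from the color histogram alone. If the label is independent of the histogram, robust accuracy falls to chance at a vanishing attack strength, for every choice of weights.*

For example, a 6 and the 9 obtained by rotating it have the same histogram. A linear classifier separates them with a per-pixel margin that stays bounded below at all resolutions. In a fixed convolutional architecture with global pooling, the best attainable margin tends to zero. Table 1 gives the rates.

| | $\ell_2$ (root mean square) | $\ell_\infty$ |
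|---|---|---|
| Gray | $\Theta(R\,(d/D)^{1/2})$ | $\Theta(R\,(d/D)^{1/2})$ |
| Color | $\Theta(R^{1/2}(d/D)^{1/4})$ | $\Theta(R^{1/2}(d/D)^{1/4})$ † |

*Table 1: Largest robust radius attainable on a pair of images with equal histograms. † For pairs joined by a deformation of bounded length that preserves the histogram up to sampling error.*

## 2 Related Works

**Adversarial examples and the dimension gap.** Haldar et al. (2024), building on Frei et al. (2023), derive attacks from the implicit bias of clean training. Melamed et al. (2023) derive them from initial weights that training leaves unchanged outside the data subspace. Rabinovich and Weiss (2026) extend that mechanism to deep and convolutional networks, under assumptions on the trained network's outputs and gradients. Simon-Gabriel et al. (2019) and Daniely and Mehalel (2026) analyze randomly initialized networks. These results leave open that other weights in the same architecture are robust. Ours exclude all weights.

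**Invariance.** The closest result in spirit is due to Singla et al. (2021). They prove that the margin of a shift-invariant *linear* classifier depends only on mean brightness, and they analyze a convolutional tangent kernel on an antipodal pair. We treat arbitrary nonlinear local networks, for which the histogram replaces the mean. Jacobsen et al. (2019) and Li et al. (2019) find dissimilar inputs that a given network confuses. Our pairs are confused by all the networks at once.

**Limits that do not depend on training.** Concentration bounds (Shafahi et al., 2019) and transport bounds between class distributions (Bhagoji et al., 2019) apply to all classifiers, so they give nothing when a robust classifier exists. The obstruction of Bubeck and Sellke (2021) disappears with enough parameters. Ours applies to well-separated data and unlimited width.

**Local statistics.** Minsky and Papert (1969) proved that diameter-limited perceptrons cannot compute certain global predicates. We study predicates that local networks can compute, but not robustly. Brendel and Bethge (2019) show empirically that bags of local features give high clean accuracy. Mossel and Ross (2019) ask when a random labeling is determined by its patches.

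## 3 Problem Setup

We write $|\cdot|$ for the Euclidean norm on colors. The constant $C$ depends only on the number $c$ of channels and may change from line to line.

### 3.1 Data

An image is a map $x:\mathbb Z_N^2\to[0,1]^c$, so $D=cN^2$. Attack strength is measured per pixel:
$$\|z\|_2=\big(\operatorname{avg}_p|z(p)|^2\big)^{1/2},\qquad \|z\|_\infty=\max_p|z(p)|.$$
An image is *$\delta$-smooth* if each channel changes by at most $\delta$ between horizontally or vertically adjacent pixels of $\mathbb Z_N^2$.

The *histogram* of an image is the empirical distribution of its colors. For $q\in\{2,\infty\}$, the Wasserstein distance between two histograms is
$$W_q(u,v)=\min_\pi\|u-v\circ\pi\|_q,$$
where $\pi$ ranges over all permutations of the pixels.

### 3.2 Data Interpretation

Let $m$ divide $N$, and let $\mathcal M_d$ consist of all $m\times m$ images enlarged to $N\times N$ by periodic bilinear interpolation. This data space is flat and has intrinsic dimension $d=cm^2$. Each of its images is $\delta$-smooth with
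$$\delta=m/N=\sqrt{d/D}.$$
Thus $\delta$ measures the dimension gap. We assume nothing about clusters, labels or the distribution on $\mathcal M_d$.

### 3.3 Neural Network

**Definition 3.1 (Local classifier).** Write $x\sim x'$ if there is a permutation $\pi$ of the pixels with $\pi(p)\equiv p \pmod R$ and
$$x(p+o)=x'(\pi(p)+o)\quad\text{for all }p\text{ and all }o\in\{0,\dots,R-1\}^2.$$
A classifier is *$R$-local* if $x\sim x'$ implies that $x$ and $x'$ receive the same label. A pair $x\sim x'$ is *framed* if both images vanish on their first and last $R$ rows and columns.

Consider any network built from the following parts.

- *Local layers* apply one function to a window of features at every position of a possibly strided grid. Convolutions, activations, local pooling and residual blocks are examples.
- *Orderless layers* apply one function to the feature at a position and the multiset of all features. Examples are group normalization, squeeze-and-excitation, and global self-attention without positional encodings.
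- The *readout* is any function of the multiset of final features, such as average or max pooling followed by an arbitrary head.

**Lemma 3.2.** *Suppose that the total stride divides $R$ and that the receptive field, with orderless layers counted as $1\times1$, has side at most $R$. With circular padding, the network is $R$-local. With zero padding, it gives the same output on both images of any framed pair.*

### 3.4 Optimal Robust Radius

Define
$$\rho_q(u,v)=\inf_{x\sim x'}\max\{\|x-u\|_q,\ \|x'-v\|_q\}.$$
If $\epsilon>\rho_q$, no $R$-local classifier gives one label on the $\epsilon$-ball around $u$ and another on the $\epsilon$-ball around $v$. If $\epsilon<\rho_q$, one does: it tests whether its input is equivalent to a point of the first ball. So $\rho_q$ is exactly the best robust radius available to local classifiers.

### 3.5 Assumptions

**Assumption 3.3.** $N$ and $R$ are powers of two with $2\le R\le N$, and $\delta\ge1/N$.

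This assumption is in force throughout. It ensures that the grids in the proofs fit together.

## 4 Main Results

Our first theorem determines the optimal $\ell_2$ radius for any number of channels.

**Theorem 4.1.** *For all $\delta$-smooth images $u,v$,*
$$\tfrac12W_2(u,v)\ \le\ \rho_2(u,v)\ \le\ \tfrac12W_2(u,v)+C\sqrt{R\delta}.$$
*The upper bound is witnessed by a framed pair. Every radius below $\frac12W_2(u,v)$ is attained by a two-layer ReLU network with $1\times1$ kernels and average pooling.*

On $\mathcal M_d$, all spatial processing together therefore adds at most $CR^{1/2}(d/D)^{1/4}$ to the radius of a network that looks at one pixel at a time. The attack uses neither weights nor queries. Since the pair is framed, it also defeats zero-padded networks.

Smoothness is needed only for the rate. The limit holds for scenes with sharp edges and arbitrary texture.

**Corollary 4.2.** *Let $\mathsf u,\mathsf v:[0,1]^2\to[0,1]^c$ be measurable, and let $u_N,v_N$ be their averages over the $N\times N$ pixel grid. If $R/N\to0$, then $\rho_2(u_N,v_N)$ converges to half the 2-Wasserstein distance between the color distributions of $\mathsf u$ and $\mathsf v$.*

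The bound for pairs also controls whole classification problems.

**Corollary 4.3.** *Let $f$ be an $R$-local classifier with finitely many labels, or a zero-padded network as in Lemma 3.2. Let $\epsilon>C\sqrt{R\delta}$. There is a classifier $g$ that depends only on the histogram and has the following property. Whenever $u$ is $\delta$-smooth and $f=y$ on the closed $\ell_2$-ball of radius $\epsilon$ around $u$, we have $g=y$ on the open ball of radius $\epsilon-C\sqrt{R\delta}$ around $u$.*

*In particular, take any distribution of $\delta$-smooth images whose label is independent of the histogram. The robust accuracy of $f$ at radius $\epsilon$ is at most the largest class probability.*

For $\ell_\infty$ attacks, gray and color images behave differently.

**Theorem 4.4.** *Let $u,v$ be $\delta$-smooth.*

*(a) If $c=1$, then*
$$\tfrac12W_\infty(u,v)\le\rho_\infty(u,v)\le5W_\infty(u,v)+CR\delta.$$
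*If $u$ and $v$ vanish on the image border, a framed pair witnesses the upper bound.*

*(b) Let $c$ be arbitrary. Suppose $(u_t)_{t\in[0,1]}$ is a path of $\delta$-smooth images from $u$ to $v$ with $\|u_t-u_s\|_\infty\le\Lambda|t-s|$ and $W_\infty(u_t,u)\le w$. Then*
$$\rho_\infty(u,v)\le C\big(w+R\delta+\sqrt{\Lambda R\delta}\big).$$

Section 5 shows that these rates cannot be improved and that the path in (b) cannot be dropped.

**Rate comparison with Haldar et al. (2024).** For a fixed number of balanced clusters, their off-manifold Euclidean bound is $O(d/\sqrt{(D-d)\tau^2})$. Here $\tau^2=O(d/D)$ is the variance of the cluster shifts. Relative to the signal norm $\sqrt d$, this bound does not vanish as $D\to\infty$. It gives nothing for exactly flat data, where $\tau=0$. For equal histograms, our bounds vanish relative to the signal, and they hold on flat data.

## 5 Examples

Let $m\ge8$, $\delta=m/N$ and $R\delta\le1/4$, and put $r=R-1$. Both pairs below lie in $\mathcal M_d$ and have equal histograms. Their $\ell_2$ distance is bounded below by a constant, so a linear classifier separates them at constant radius.

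**Stripes ($c=1$).** Let $u$ be the enlargement of the image with alternating black and white columns, and let $v$ be its transpose. Set
$$f_1(x)=\operatorname{avg}_p\big(|x(p+re_1)-x(p)|-|x(p+re_2)-x(p)|\big).$$
This is a convolutional network with four ReLU filters.

**Spots ($c\ge2$).** Tile the native image with a black $8\times8$ motif that has a red pixel at $(0,0)$ and a green pixel at $(1,0)$. Let $u$ be its enlargement, and let $v(p)=u(-p)$. With $x_1,x_2$ the red and green channels, set
$$f_2(x)=\operatorname{avg}_p\big(x_1(p)x_2(p+re_1)-x_1(p+re_1)x_2(p)\big).$$

**Theorem 5.1.** *For the stripes,*
$$R\delta/16\le\rho_2\le\rho_\infty\le CR\delta.$$
*Moreover, $\operatorname{sign}f_1$ resists every attack that stays in $\mathcal M_d$ and has $\ell_\infty$ strength below $1/8$. For the spots,*
$$\sqrt{R\delta}/1500\le\rho_2\le\rho_\infty\le C\sqrt{R\delta}.$$
*Two-layer ReLU networks with average pooling attain every radius below the stated lower bounds.*

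The stripes separate the two kinds of attack distinguished by Haldar et al. One network has a constant on-manifold radius at every resolution. Against attacks that may leave the manifold, no local network has radius above $CR\sqrt{d/D}$.

**A topological obstruction.** Let $u(p)=\frac12(1+\cos\phi,\,1+\sin\phi)$ with $\phi=2\pi p_1/N$, and let $v(p)=u(-p)$. Their histograms agree, but their rows wind around $(\frac12,\frac12)$ in opposite directions. The winding number is a sum of angle increments between adjacent pixels. A perturbation below $1/4$ changes each angle by less than $\pi/6$, so for $N\ge4$ it preserves this sum. Hence $\rho_\infty\ge1/4$, although $\rho_2\to0$ as $R/N\to0$ by Theorem 4.1.

## 6 Discussion and Conclusion

Surplus resolution removes a local network's ability to use spatial arrangement robustly in $\ell_2$. To exceed the histogram radius by $\epsilon$, a network needs $R=\Omega(\epsilon^2\sqrt{D/d})$. For gray images with equal histograms, it needs $R=\Omega(\epsilon\sqrt{D/d})$.

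**Adversarial training.** Haldar et al. suggest that adversarial training eliminates unnatural attacks by making the training set full-dimensional. Corollary 4.3 shows that it cannot do so for a fixed local architecture once the gap is large, unless the histogram already solves the task. The architecture has to change, for example by downsampling in proportion to the resolution or by using absolute position.

**Limitations.** Our constants are large, since the proofs use cells of side at least $2^{13}R$ pixels. The results give the asymptotic law and make no numerical prediction at a few hundred pixels, where common receptive fields cover the whole image. Pixel values are real numbers. The attack on a pair is guaranteed to succeed on at least one of its two images, which is all that can hold for every classifier.

## A Proof Sketch

1. We make both images constant on $R\times R$ blocks. It then suffices to equalize the counts of $2\times2$ block patterns.
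2. We approximate the images by mosaics of constant $k\times k$ cells of blocks, with equal histograms. Their pattern counts differ only because of the edges between cells.
3. We deform one mosaic into the other. The edge effect of each local change can be reproduced by $O(k)$ small *stamps* placed anywhere. A cell has room for order $k^2$ stamps, so they can be hidden in a cell of similar color.
4. Each upper bound comes from a choice of deformation: dyadic rounding, truncation of gray levels, or the given path.

Several ingredients are borrowed. The signed sum in Lemma C.1 is modeled on the local formula for the Euler number (Minsky and Papert, 1969). Randomly shifted dyadic grids are used as in Arora (1998). Lemma 3.2 follows the usual induction for graph networks (Xu et al., 2019). The detector $f_2$ is a discrete Lévy area, whose quadratic response to small oscillations is familiar from rough paths (Lyons, 1998).

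## B Definitions and Shorthands

A *picture* is a map $A:\mathbb Z_n^2\to[0,1]^c$ with $n\ge4$. Its *blow-up* $A^{(j)}$ replaces each entry by a constant $j\times j$ square. In $A^{(k)}$, the square replacing entry $p$ is called *cell* $p$. Norms and $W_q$ are defined as for images.

A *window* is a set $p+\{0,1\}^2$. The *census* $H(A)$ is the formal sum of the patterns of $A$ on all windows, in the free abelian group generated by $2\times2$ patterns. For a finite array $G$, the census $H(G)$ counts the windows inside $G$.

For $o\in\{0,\dots,R-1\}^2$, the $R\times R$ patch of $X^{(R)}$ at $Rp+o$ is determined by $o$ and the window of $X$ at $p$. Hence
$$H(X)=H(X')\ \Longrightarrow\ X^{(R)}\sim X'^{(R)}.\tag{1}$$

To *stamp* an array $G$ is to write it into a region of constant color $b$, leaving a margin of at least one entry. We write $I_b(G)$ for the resulting change of census.

Let $\Omega(p)=p+\{-1,0,1,2\}^2$. In a *step* from a picture $A$ to a picture $A'$, the point $p$ is *inactive* if $A=A'$ on $\Omega(p)$, or if $A$ and $A'$ are each constant on $\Omega(p)$. Otherwise $p$ is *active*. A *job* of a chain $A_0,\dots,A_T$ is a step together with one of its active points $p$. The *colors of the job* are the values on $\Omega(p)$ of the two pictures in that step.

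Put $\eta=R\delta$. Given a power of two $k$ with $\theta:=k\eta\le1/4$, let $n=N/(kR)$. By Assumption 3.3, $n$ is an integer and $n\ge1/\theta\ge4$. For $\delta$-smooth $u,v$, define the pictures $U(p)=u(kRp)$ and $V(p)=v(kRp)$. Each channel of $U$ and $V$ varies by at most $6\theta$ on every $\Omega(p)$, and
$$\|U^{(kR)}-u\|_\infty,\ \|V^{(kR)}-v\|_\infty\le C\theta,\qquad W_q(U,V)\le W_q(u,v)+C\theta.\tag{2}$$
The last bound uses that blow-ups preserve $W_q$. Indeed, a matching between two blow-ups induces a doubly stochastic matrix on the original entries, and by Birkhoff's theorem this matrix is a mixture of permutations.

## C Proofs

### C.1 Local networks

**Proof of Lemma 3.2.** Fix $x\sim x'$. We claim that at each layer, the feature at position $p$ is a function of the pixels in the receptive field of $p$, with the same function for all $p$ and for both images.

Local layers clearly preserve the claim. Suppose it holds at a layer with cumulative stride $s$. Since $s$ divides $R$, the two images have the same multiset of patches on each coset of $s\mathbb Z^2$. They therefore have the same multiset of features. An orderless layer then acts on both by the same pointwise map, which preserves the claim. At the last layer, the equal multisets give equal readouts.

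For zero padding, extend both images to $\mathbb Z^2$ by a blank symbol. A padded layer is a local layer that outputs a blank at blank positions and otherwise reads blanks as zeros. In a framed pair, the patches that cross the border agree position by position, for both the cyclic and the blank extension. Removing the cyclic ones and adding the blank ones preserves equality of the multisets, so the same induction applies. ∎

### C.2 Equalizing the census

For even $k\ge2$, define the integers
$$(a_1,a_2,a_3)=\big(3-\tfrac{5k}2,\ 4k-3,\ 1-\tfrac{3k}2\big).$$
They satisfy $\sum a_j=1$, $\sum ja_j=k$, $\sum j^2a_j=0$ and $\sum|a_j|\le8k$.

Each entry $p$ of $A$ contributes the following windows to $A^{(j)}$: $(j-1)^2$ constant windows of color $A(p)$, $j-1$ copies of each of two edge patterns, and one copy of the window of $A$ at $p$. Thus $H(A^{(j)})$ is a quadratic polynomial in $j$. Its leading coefficient $K(A)$ depends only on the histogram of $A$. Consequently,
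$$\Gamma(A):=\sum_{j=1}^3a_jH(A^{(j)})=H(A^{(k)})-k^2K(A).\tag{3}$$
In particular, $\Gamma$ vanishes on constant pictures.

Consider a step from $A$ to $A'$. Let $\mathcal F(p)$ consist of the four sets
$$p+\{0,1\}^2,\qquad p+\{0,1\}\times\{0\},\qquad p+\{0\}\times\{0,1\},\qquad\{p\},$$
with signs $+,-,-,+$ respectively. Let $A_F$ equal $A'$ on $F$ and $A$ elsewhere. For $F\in\mathcal F(p)$, let $G_F$ be the $4\times4$ array $A_F|_{\Omega(p)}$.

**Lemma C.1.** *The quantity*
$$\gamma(p)=\sum_{j=1}^3\ \sum_{F\in\mathcal F(p)}a_j\operatorname{sgn}(F)\,I_b\big(G_F^{(j)}\big)\tag{4}$$
*does not depend on the color $b$. It vanishes when $p$ is inactive, and $\Gamma(A')-\Gamma(A)=\sum_p\gamma(p)$.*

**Proof.** The four pictures $A_F$ with $F\in\mathcal F(p)$ differ only in the central $2\times2$ square of $\Omega(p)$, and their signs sum to zero. In a signed sum of censuses, only windows that meet the blow-up of this square survive. These windows lie inside the blow-up of $\Omega(p)$. The same reasoning applies to the four stamps, so
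$$\sum_F\operatorname{sgn}(F)H(A_F^{(j)})=\sum_F\operatorname{sgn}(F)H(G_F^{(j)})=\sum_F\operatorname{sgn}(F)I_b(G_F^{(j)}).\tag{5}$$
This proves independence of $b$.

By the count preceding (3), $H(A^{(j)})=\sum_Y\varphi_j(A|_Y)$ for a fixed function $\varphi_j$, where $Y$ runs over the windows of $\mathbb Z_n^2$. Fix $Y$. For $S\subseteq Y$, put $\psi(S)=\varphi_j(A_S|_Y)-\varphi_j(A|_Y)$, so that $\psi(\emptyset)=0$.

In one dimension, give intervals of two points the sign $+$ and single points the sign $-$. Those meeting $\{0,1\}$ are
$$\{-1,0\},\quad\{0\},\quad\{0,1\},\quad\{1\},\quad\{1,2\}.$$
Their signed intersections with $\{0,1\}$ cancel, except for $\{0,1\}$ itself. The sets $F$ and their signs are products of these one-dimensional objects. Hence
$$\sum_p\sum_{F\in\mathcal F(p)}\operatorname{sgn}(F)\,\psi(F\cap Y)=\psi(Y).$$
Summing over $Y$, and using again that the four signs at each $p$ sum to zero, gives
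$$H(A'^{(j)})-H(A^{(j)})=\sum_p\sum_{F\in\mathcal F(p)}\operatorname{sgn}(F)H(A_F^{(j)}).$$
Together with (3) and (5), this is the claimed identity.

If $A=A'$ on $\Omega(p)$, the four arrays coincide and $\gamma(p)=0$. Suppose instead that $A\equiv\alpha$ and $A'\equiv\beta$ on $\Omega(p)$. Then $\gamma(p)$ depends only on $\alpha$ and $\beta$. The identity for the two globally constant pictures gives $n^2\gamma(p)=0$. The group is torsion-free, so $\gamma(p)=0$. ∎

**Lemma C.2 (Stamping).** *Let $A_0,\dots,A_T$ be a chain with $A_T\circ\sigma=A_0$ for a permutation $\sigma$. Assign each job a host in $\mathbb Z_n^2$, with at most $J$ jobs per host, where $J\ge1$. Let $k\ge2^{13}J$ be a power of two. Then $A_0^{(k)}$ and $A_T^{(k)}$ can be modified into pictures $X$ and $X'$ with $H(X)=H(X')$, subject to the following.*

1. *A job with host $q$ overwrites at most $2304k$ entries in cell $q$ of $X$, and at most that many in cell $\sigma(q)$ of $X'$. It uses only its own colors. No other entries change.*
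2. *Divide every cell into $16\times16$ slots. At least half the slots of each cell are untouched, as are the outermost entries of every slot.*

**Proof.** The ends of the chain have the same histogram, so $K(A_0)=K(A_T)$. By (3) and Lemma C.1,
$$H(A_T^{(k)})-H(A_0^{(k)})=\sum_{\text{jobs}}\gamma.\tag{6}$$
For a job with host $q$, use (4) with $b=A_0(q)=A_T(\sigma q)$. When $a_j\operatorname{sgn}(F)>0$, stamp $|a_j|$ copies of $G_F^{(j)}$ in cell $q$ of $A_0^{(k)}$. When $a_j\operatorname{sgn}(F)<0$, stamp them in cell $\sigma q$ of $A_T^{(k)}$. Center each stamp in its own slot.

A stamp has side at most $12$, and a job places at most $2\sum|a_j|\le16k$ stamps in each picture. A cell therefore uses at most $16kJ\le k^2/512$ of its $k^2/256$ slots. No window meets two stamps, so their effects add. They increase $H(X)-H(X')$ by exactly the right side of (6), which makes it zero. ∎

### C.3 Existence of $\ell_2$ perturbations

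**Proof of Theorem 4.1.**

*Lower bound.* Equivalent images have equal histograms. So $x\sim x'$ implies $W_q(u,v)\le\|x-u\|_q+\|x'-v\|_q$, and $\rho_q\ge W_q/2$ for both values of $q$.

Let $\epsilon<W_2(u,v)/2$. The closed Wasserstein balls of radius $\epsilon$ around the two histograms are disjoint, convex, weakly compact sets of measures on $[0,1]^c$. By Hahn–Banach, the integral of some continuous function strictly separates them. One-hidden-layer ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). This gives the $1\times1$ network.

*Parameters.* We may assume that $\eta$ is smaller than a suitable constant, since otherwise $x=x'=0$ works. Choose a power of two $k\in[\eta^{-1/2},2\eta^{-1/2})$, so that $\sqrt\eta\le\theta<2\sqrt\eta$. Choose the integer $L$ with $\theta/2<2^{-L}\le\theta$. For small $\eta$, we have $\theta\le1/4$ and $k\ge2^{13}(2L+2)$.

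Let $\sigma$ attain $w:=W_2(U,V)$. Put $e(p)=|U(p)-V(\sigma p)|$, so that $\operatorname{avg}e^2=w^2$. Define
$$A=\tfrac12(U+V\circ\sigma),\qquad B=A\circ\sigma^{-1}.$$
The color $A(p)=B(\sigma p)$ is at distance $e(p)/2$ from both $U(p)$ and $V(\sigma p)$.

*The chain.* Let $\xi$ be uniform on $[0,1]$. Set $Q_0=0$, and for $1\le s\le L$ round each channel down by
$$Q_s(y)=\max\{0,\ 2^{-s}(\lfloor2^sy+\xi\rfloor-\xi)\}.$$
For every $s\ge0$, the map $Q_s$ moves each channel by at most $2^{-s}$. Use the chain
$$A,\ Q_LU,\ \dots,\ Q_1U,\ 0,\ Q_1V,\ \dots,\ Q_LV,\ B.$$
Let $p$ host the jobs at $p$ in the first half and the jobs at $\sigma p$ in the second half. This gives at most $2L+2$ jobs per host, so Lemma C.2 provides $X$ and $X'$.

*The cost.* The *radius* of a job hosted at $p$ is the largest distance from one of its colors to either of $U(p)$ and $V(\sigma p)$. A job alters at most a fraction $2304/k$ of a cell in each picture. Therefore
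$$\|X-U^{(k)}\|_2^2,\ \ \|X'-V^{(k)}\|_2^2\ \le\ \frac{w^2}4+Z,\qquad Z=\frac{2304}{kn^2}\sum_{\text{jobs}}(\text{radius})^2.$$

Let $e^*(p)$ be the maximum of $e$ on $\Omega(p)\cup\sigma^{-1}\Omega(\sigma p)$. Each point belongs to at most $32$ of these sets, so $\operatorname{avg}(e^*)^2\le32w^2$. A job hosted at $p$ in the first or last step has radius at most $2e^*(p)+C\theta$.

Now consider a step between $Q_s$ and $Q_{s-1}$. Since $\theta<2^{1-s}$, a job hosted at $p$ has radius at most $e(p)+C2^{-s}$. The job exists only if a rounding threshold of $Q_s$ or $Q_{s-1}$ falls in the range of some channel on the relevant neighborhood. Each range has length at most $6\theta$, so this has probability at most $C\theta2^s$. As $\sum_{s\le L}\theta2^s\le4$ and $w\le\sqrt c$,
$$\mathbb EZ\le\frac Ck\Big(w^2+\theta^2+\sum_{s=1}^L\theta2^s\big(w^2+4^{-s}\big)\Big)\le\frac Ck(w^2+\theta)\le C(w\sqrt\eta+\eta).$$
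Fix $\xi$ with $Z\le\mathbb EZ$. Both distances are then at most $w/2+C\sqrt\eta$.

*The frame.* Set the entries in the first and last rows and columns of $X$ to zero, one at a time. Suppose one such move changes the surrounding $3\times3$ array from $G$ to $G'$. As in (5), the census changes by $I_b(G')-I_b(G)$ for any $b$.

Stamp $G$ at the center of an unused slot in some cell $q$ of $X$. Stamp $G'$ at the center of an unused slot in cell $\sigma q$ of $X'$. The two backgrounds agree, so the censuses are equal again. Treat the border of $X'$ symmetrically.

There are at most $8nk$ moves, and at least $n^2k^2/512\ge8nk$ pairs of slots are available. In each picture at most $76nk$ entries change, which is a fraction $76R/N\le76\eta$. This adds at most $C\sqrt\eta$ to each distance.

By (1), $X^{(R)}$ and $X'^{(R)}$ form a framed pair. By (2), they lie within $\frac12W_2(u,v)+C\sqrt\eta$ of $u$ and $v$ respectively. ∎

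**Proof of Corollary 4.2.** Fix $\tau>0$. By periodic mollification, both scenes lie within $\tau$ in $L^2$ of periodic $M$-Lipschitz scenes with values in $[0,1]^c$, for some $M\ge1$. The pixel averages of these scenes are $(M/N)$-smooth and lie within $\tau$ of $u_N$ and $v_N$. Moving both arguments by $\tau$ changes each of $\rho_2$ and $W_2/2$ by at most $\tau$. Theorem 4.1 gives
$$0\le\rho_2(u_N,v_N)-\tfrac12W_2(u_N,v_N)\le2\tau+C\sqrt{MR/N}.$$
Pixel averages converge to the scenes in $L^2$, so their histograms converge in $W_2$. Let $N\to\infty$ and then $\tau\to0$. ∎

**Proof of Corollary 4.3.** Let $\mathcal G_y$ be the set of $\delta$-smooth images on whose closed $\epsilon$-ball $f=y$. Put $\epsilon'=\epsilon-C\sqrt\eta$, with $C$ from Theorem 4.1. For $u\in\mathcal G_y$ and $v\in\mathcal G_{y'}$ with $y\ne y'$, that theorem forces $W_2(u,v)>2\epsilon'$.

Let $g(x)$ be the label $y$ that minimizes the $W_2$ distance from $x$ to $\mathcal G_y$, with ties broken in a fixed order. This is a measurable function of the histogram. If $u\in\mathcal G_y$ and $\|x-u\|_2<\epsilon'$, then $x$ is closer than $\epsilon'$ to $\mathcal G_y$ and farther than $\epsilon'$ from every other $\mathcal G_{y'}$. So $g(x)=y$.

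The robust accuracy of $f$ is thus at most the clean accuracy of $g$. If the label is independent of the histogram, the latter is at most the largest class probability. ∎

### C.4 Existence of $\ell_\infty$ perturbations

In both parts, $x=x'=0$ proves the bound when $\theta>1/4$, so assume $\theta\le1/4$.

**Proof of Theorem 4.4(a).** The lower bound was shown above. Take $k=2^{14}$, let $\sigma$ attain $w:=W_\infty(U,V)$, and put
$$\lambda=2w+6\theta,\qquad A=\lambda\lfloor U/\lambda\rfloor,\qquad B=A\circ\sigma^{-1}.$$
Since $U\circ\sigma^{-1}$ is within $w$ of $V$, both $U$ and $U\circ\sigma^{-1}$ vary by at most $\lambda$ on each $\Omega(p)$. So each of $A$ and $B$ takes there either one value or two consecutive multiples of $\lambda$.

The chain consists of $\min(A,t\lambda)$ for integers $t$ decreasing from $\lceil1/\lambda\rceil$ to $0$, followed by $\min(B,t\lambda)$ for $t$ increasing again. If $A$ is constant on $\Omega(p)$, then $p$ is never active in the first half. If $A$ takes the values $t\lambda$ and $(t+1)\lambda$ there, then $p$ is active in the first half only between these two truncations. That job uses only these two colors. The same holds for $B$ in the second half.

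Assign hosts as in the proof of Theorem 4.1. Each host receives at most two jobs, whose colors are within $\lambda$ of its own. Lemma C.2 gives
$$\|X-U^{(k)}\|_\infty\le2\lambda,\qquad\|X'-V^{(k)}\|_\infty\le2\lambda+w=5w+12\theta.$$
Now apply (1) and (2).

If $u$ and $v$ vanish on the border, then $U,V\le\theta$ on the first and last rows and columns of $\mathbb Z_n^2$. Since $\theta+w<\lambda$, we have $A=B=0$ there. Stamps avoid the outermost entries of cells, so the pair is framed. ∎

**Proof of Theorem 4.4(b).** Let $T$ be the least power of two that is at least $\max\{1,\sqrt{\Lambda/\eta}\}$, and let $k=2^{13}T$. Then
$$\theta+\Lambda/T\le C\big(\eta+\sqrt{\Lambda\eta}\big).$$
Let $U_t$ be the picture sampled from $u_{t/T}$. By (2), there are permutations $\sigma_t$, with $\sigma_0$ the identity, such that $A_t:=U_0\circ\sigma_t^{-1}$ is within $w+C\theta$ of $U_t$ in $\ell_\infty$.

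Use the chain $A_0,\dots,A_T$ with $\sigma=\sigma_T$. Assign a job at $p$ in the step from $A_t$ to $A_{t+1}$ to the host $\sigma_t^{-1}(p)$, whose color is $A_t(p)$. Each host receives at most $T$ jobs. Their colors are within $2w+C\theta+\Lambda/T$ of its own. Lemma C.2, (1) and (2) finish the proof. ∎

### C.5 Sharpness

**Proof of Theorem 5.1.** Put $a=r\delta$, so that $R\delta/2\le a\le1/4$. Both $f_1$ and $f_2$ are $R$-local, and $\rho_2\le\rho_\infty$ always holds.

*Stripes.* Along a row, $u$ is linear with slope $\pm\delta$ on intervals of length $1/\delta$. For at least half of the pixels, $p$ and $p+re_1$ lie in one such interval. Hence $f_1(u)\ge a/2$, and $f_1(v)=-f_1(u)$.

For any perturbation $z$, we have $|f_1(x+z)-f_1(x)|\le4\|z\|_2$. Thus $\rho_2\ge a/8\ge R\delta/16$. The upper bound is Theorem 4.4(a).

An on-manifold perturbation with $\|z\|_\infty\le\epsilon$ is a bilinear interpolation of values in $[-\epsilon,\epsilon]$. It changes by at most $2\epsilon\delta$ between adjacent pixels, so it changes $f_1$ by at most $4\epsilon a$. This is below $a/2$ when $\epsilon<1/8$.

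*Spots.* Let $h(s)=\max(0,1-|s|)$, and use the coordinates $(s,t)=\delta p$. On one motif, $u_1=h(s)h(t)$ and $u_2=h(s-1)h(t)$. Define the antisymmetric operator $\Delta y(p)=y(p+re_1)-y(p-re_1)$. Then $f_2(x)=\operatorname{avg}(x_1\,\Delta x_2)$, and
$$f_2(u)=\frac1{64}\Big(\delta\sum_{t\in\delta\mathbb Z}h(t)^2\Big)\Big(\delta\sum_{s\in\delta\mathbb Z}h(s)\big[h(s-1+a)-h(s-1-a)\big]\Big).$$
The first bracket equals $(2+\delta^2)/3$. Every term of the second sum is nonnegative, and each term with $s\in[\frac14,\frac34]$ is at least $a/2$. So the second bracket is at least $a/4$. Hence $f_2(u)\ge a/384$, and $f_2(v)=-f_2(u)$.

We have $|\Delta u_i|\le2a$ and $\|\Delta z_2\|_2\le2\|z_2\|_2$. For $\|z\|_2\le\epsilon:=\sqrt a/1000$, it follows that
$$|f_2(u+z)-f_2(u)|=\big|\operatorname{avg}(z_1\Delta u_2-z_2\Delta u_1+z_1\Delta z_2)\big|\le4a\epsilon+\epsilon^2<a/400.$$
The same bound holds at $v$, so $\rho_2\ge\epsilon\ge\sqrt{R\delta}/1500$. The slack between $a/400$ and $a/384$ allows the summand of $f_2$ to be replaced by a uniform ReLU approximation.

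For the upper bound, rotate each continuous motif about its red center through the angle $\pi\tau$, for $\tau\in[0,1]$. A motif is supported in a disc of radius $\sqrt5$, so different motifs never meet. The sampled images form a path from $u$ to $v$. They are $2\delta$-smooth, and the path has $\Lambda=O(1)$. Rotation preserves the color distribution of the continuous scene, and sampling moves that distribution by $O(\delta)$ in $W_\infty$. Theorem 4.4(b) with $w=O(\delta)$ gives $\rho_\infty\le C\sqrt{R\delta}$. ∎
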